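# LINEAR-TIME SOLUTION OF UNIFORMLY REGULAR GRAPH-STRUCTURED NONLINEAR PROGRAMS VIA AN EXACT DIFFERENTIABLE PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a class of nonconvex nonlinear programs with equality constraints and bounds can be solved locally with total work proportional to their size $N$. The problem functions must be smooth, uniformly bounded, and local on a graph of polynomial growth, and the linear independence constraint qualification must hold uniformly near the feasible set. Given the constants in these assumptions and any nearly feasible starting point, our method satisfies the first-order conditions to accuracy $\epsilon$ in the maximum norm after $O(N\epsilon^{-2})$ operations, and weak second-order conditions after $N\,\mathrm{poly}(1/\epsilon)$ operations. Under an additional uniform strict saddle assumption, it comes within $\epsilon$ of a strict local minimizer after $O(N\log(2/\epsilon))$ operations. Strict complementarity is not needed. Under local revisions that preserve near feasibility, as in model predictive control, a first-order point is maintained at an amortized cost independent of $N$. The method is coordinate relaxation on a differentiable penalty function that is exact in the maximum norm with parameters independent of $N$. We also give problems in the class on which gradient projection, sequential quadratic programming, and trust-region Newton methods need order $N^2$ operations.

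**Key words.** nonlinear programming, linear time, exact differentiable penalty, relaxation, graph structure, model predictive control

**AMS subject classifications.** 49M37, 65K05, 90C06, 90C30, 90C60

## 1. Problem Definition and Previous Work.

We study the nonlinear program (NLP)

$$\min_x\ f(x)=\sum_{i=1}^n f_i(x)\qquad\text{s.t.}\qquad h(x)=0\quad(\lambda),\qquad x\in[0,1]^n, \tag{1.1}$$

where $h$ has $m$ components. Its size is $N=n+m$. Each *element function* $f_i$ or $h_j$ involves a few variables that are neighbors in a graph, such as a time horizon or a spatial lattice. No convexity is assumed. We also study sequences of such problems, in which a few elements change at a time.

Zavala and Anitescu [24] asked what a scalable NLP method with low latency should look like. They proposed minimizing an exact differentiable penalty function (EDPF) by matrix-free iterations, each of which costs $O(N)$ operations apart from preconditioning. Their iteration counts leveled off in experiments, but their theory does not bound those counts as $N$ grows. We address the total work, through two questions.

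i) **Scalability.** Can a local solution be found in $O(N)$ operations from a point that is far from every solution?

ii) **Latency.** Can a solution be kept up to date at a cost per revision that does not depend on $N$?

We measure errors in the maximum norm, as solvers do [22]. A small average error allows some stages of a control problem to be entirely wrong, including the first stage, which is the one applied to the plant.

To our knowledge, existing results answer neither question. Worst-case analyses of constrained methods [5, 12] give iteration bounds that grow at least linearly with the initial objective gap. For (1.1) this gap is of order $N$, and each iteration visits every variable, so the work bound is at least quadratic. Structured linear algebra [16] reduces the cost of an iteration but not the number of iterations. Exponential decay of sensitivities [19] and decomposition methods [15] give rates independent of $N$, but these rates apply near a solution. The method in [15], which treats equality-constrained control problems and uses an EDPF as merit function, also converges globally. Real-time iterations [7, 23] update the whole horizon at each sample and must remain near one regular branch of solutions.

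The quadratic cost is real. A correction can travel through the graph as a front that advances one site per iteration, even with exact Newton steps (Section 6.2). The remedy is to work only where the residual is large. This is Southwell's relaxation [20], usually organized with a queue [1, 17]. Without equality constraints, a linear bound for first-order points follows from a familiar count: each update lowers the objective by a fixed amount, and only $O(N)$ decrease is available.

Equality constraints obstruct this count, because feasible moves are in general not local. An EDPF of the type introduced by Di Pillo and Grippo [8], and adapted to bounds by Bertsekas [2], is a sum of local terms. Fletcher's penalty [10, 12, 21] is not, since it contains a linear solve. The usual exactness results for EDPFs, however, concern one fixed problem. We need parameters that work for all $N$ and a residual estimate in the maximum norm. We must also prevent a decrease of order $N$ in the objective from paying for a large violation of a single constraint.

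Our contributions are the following. The first three assume locality, polynomial growth, and a uniform constraint qualification (A1 and A2 below), together with a nearly feasible start.

1. We construct an EDPF that is exact in the maximum norm, uniformly in $N$. Relaxation on it finds a first-order point in $O(N\epsilon^{-2})$ operations. It maintains one at an amortized cost of $O(\epsilon^{-2})$ per revised vertex, provided the revisions preserve near feasibility (Theorem 5.1).
2. A weak second-order point is found in $N\,\mathrm{poly}(1/\epsilon)$ operations. So is an exact strict local minimizer of a problem perturbed by $O(\epsilon)$ per component (Theorem 5.2 and Corollary 5.3).
3. Under a uniform strict saddle assumption (A3), a strict local minimizer of (1.1) itself is found to accuracy $\epsilon$ in
$$O(N)+O\big(N\sqrt{\kappa_H}\,\kappa_A\log(1/\epsilon)\big)$$
operations (Theorem 5.4). Here $\kappa_H$ and $\kappa_A$ measure the conditioning of the second-order condition and of the constraints.
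4. The last bound rests on a penalty with condition number $O(\kappa_H\kappa_A^2)$. This order is the best possible among local penalties in the sense of Section 6.3.

The factor $\sqrt{\kappa_H}\,\kappa_A$ is known to be optimal for matrix-free strongly convex minimization under affine constraints [18]. Here it is attained with an indefinite Hessian, nonlinear constraints, and degenerate bounds. Acceleration of Fletcher's penalty for convex problems is studied in [21].

Section 2 states the assumptions and two lemmas on local matrices. Sections 3 and 4 define and analyze the penalty. Section 5 contains the algorithms and work bounds, Section 6 gives two lower bounds, and Section 7 concludes.

## 2. Basic Properties and Notation.

We write $w=(x,\lambda)$ and

$$\mathcal L=f+\lambda^Th,\qquad g=\nabla_x\mathcal L,\qquad H=\nabla_{x,x}\mathcal L,\qquad A=\nabla_xh\in\mathbb R^{m\times n}.$$

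The Euclidean and maximum norms, and the matrix norms they induce, are $\|\cdot\|$ and $\|\cdot\|_\infty$. For $x\in[0,1]^n$, define the Karush–Kuhn–Tucker (KKT) residual and the sets of free variables by

$$\mathcal E(w)=\max\big\{\|x-\mathrm{Proj}_{[0,1]^n}(x-g)\|_\infty,\ \|h\|_\infty\big\},\qquad \mathcal F_t(x)=\{i:\ t<x_i<1-t\}.$$

It follows that

$$|g_i|\le\mathcal E(w)\quad\text{if } i\in\mathcal F_t(x)\text{ and } t\ge\mathcal E(w). \tag{2.1}$$

We call $w$ an *$\epsilon$-KKT point* if $\mathcal E(w)\le\epsilon$. We call it an *$\epsilon$-second-order point* if, in addition,

$$d^THd\ge-\epsilon\|d\|^2\quad\text{for all } d \text{ supported on }\mathcal F_\epsilon(x)\text{ with } Ad=0. \tag{2.2}$$

The $N$ coordinates of $w$ are the vertices of a graph. The element $f_i$ belongs to the vertex of $x_i$, and $h_j$ to the vertex of $\lambda_j$. We assume the following throughout.

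- **A1 (locality).** Each element depends only on variables within distance one of its vertex. It is three times continuously differentiable, and its value and partial derivatives up to order three are bounded by $M$ on $[0,1]^n$. Every ball of radius $r$ in the graph has at most $c_g(1+r)^p$ vertices.
- **A2 (uniform linear independence).** There are $\sigma,\tau_0>0$ and $\delta\in(0,1/2)$ such that every $x\in[0,1]^n$ with $\|h(x)\|_\infty\le\tau_0$ is *regular*, meaning that $\|(A^T\ell)_{\mathcal F_\delta(x)}\|\ge\sigma\|\ell\|$ for all $\ell\in\mathbb R^m$.

For example, consider dynamics $z_{k+1}=F_k(z_k,u_k)$ with bounded controls. If $\|\nabla_zF_k\|\le\rho<1$ and the components of $F_k$ lie in $[3\delta,1-3\delta]$, then A2 holds for every horizon with $\tau_0=\delta$ and $\sigma=1-\rho$. The stage costs may be nonconvex.

The third assumption is needed only for Theorems 4.3 and 5.4.

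- **A3 (uniform strict saddle property).** There are $\eta>0$, $L\ge\mu>0$, and $\bar\sigma\ge\sigma$ such that every $\eta$-second-order point satisfies $\|H\|\le L$, $\|A\|\le\bar\sigma$, and
$$d^THd\ge\mu\|d\|^2\quad\text{whenever } Ad=0\text{ and } d_{\mathcal B}=0,\qquad \mathcal B=\{i:|g_i|\ge\delta\}. \tag{2.3}$$

We set $\kappa_H=L/\mu$ and $\kappa_A=\bar\sigma/\sigma$. Assumption A3 is a constrained version of the property in [11]. It allows saddle points, many local minimizers, and active bounds with zero multipliers.

An *operation* is a real arithmetic operation, square root, comparison, or memory access, or the evaluation of one element and its first two derivatives. The graph is given by adjacency lists, and the constants in the assumptions are known. The letters $c$ and $C$ denote positive numbers that depend only on these constants. **They never depend on $N$.**

A matrix indexed by vertices is *local* if its entries are bounded by a constant and vanish between vertices at distance greater than four. By A1, both norms of such a matrix are at most $C$ times its largest entry in absolute value.

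The first lemma uses the exponential weights of Combes and Thomas [3]; compare [6, 19]. Its one-sided hypothesis is what allows us to handle bounds.

**Lemma 2.1.** *Let $B$ be symmetric and local, with $B\succeq\gamma I$ and $\gamma>0$. There is $\Gamma>0$, depending only on $\gamma$ and the constants, such that for $s\ge0$,*

$$z_v(Bz)_v\le s|z_v|\ \text{ for all } v\quad\Longrightarrow\quad\|z\|_\infty\le\Gamma s.$$

*In particular, $\|z\|_\infty\le\Gamma\|Bz\|_\infty$.*

*Proof:* Fix an index $v_0$ and restrict attention to its connected component. Let $r_v=\mathrm{dist}(v,v_0)$, $e_v=\exp(-\theta r_v)$, and $\zeta_v=e_vz_v$. By symmetry,

$$\sum_v e_v^2z_v(Bz)_v=\sum_{u,v}B_{uv}\cosh\big(\theta(r_u-r_v)\big)\zeta_u\zeta_v\ge\big(\gamma-C(\cosh4\theta-1)\big)\|\zeta\|^2.$$

Choose $\theta>0$ so that the last coefficient is at least $\gamma/2$. The left side is at most $s\|e\|\|\zeta\|$. Hence $|z_{v_0}|\le\|\zeta\|\le2s\|e\|/\gamma$. Finally, $\|e\|^2\le\sum_{r\ge0}c_g(1+r)^p\exp(-2\theta r)$. □

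The second lemma shows, by a standard ball-growing argument, that negative curvature can be detected locally.

**Lemma 2.2.** *Let $B$ be symmetric and local, with an eigenvalue at most $-2\gamma$, where $0<\gamma\le1$. Then $z^TBz\le-\gamma\|z\|^2$ for some $z\ne0$ supported in a ball of radius $R(\gamma)=\lceil C\gamma^{-1}\log(2/\gamma)\rceil$.*

*Proof:* Let $\xi$ be a corresponding eigenvector, scaled so that $\|\xi\|_\infty=|\xi_v|=1$. Let $z^k$ be its restriction to the ball of radius $4k$ about $v$, and put $m_k=\|z^k\|^2$. Then $1\le m_k\le c_g(1+4k)^p$.

Fix a constant $C_1\ge\|B\|$. The product $(z^k)^TB(\xi-z^k)$ involves only vertices whose distance from $v$ lies in $(4k-4,4k+4]$. Therefore, for $k\ge1$,

$$(z^k)^TBz^k\le-2\gamma m_k+C_1(m_{k+1}-m_{k-1}).$$

We can take $z=z^k$ as soon as $m_{k+1}\le(1+\gamma/C_1)m_{k-1}$. If this fails for $k=1,3,\dots,2J-1$, then $(1+\gamma/C_1)^J\le c_g(1+8J)^p$. That inequality is false for $J=\lceil C\gamma^{-1}\log(2/\gamma)\rceil$ with $C$ large. □

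## 3. Exact Differentiable Penalty Formulation.

Fix a $C^3$ piecewise polynomial $\chi:[0,1]\to[0,1]$ that equals one on $[\delta,1-\delta]$ and vanishes outside $(\delta/2,1-\delta/2)$. Put $D=\mathrm{diag}(\chi(x_i))$ and $D'=\mathrm{diag}(\chi'(x_i))$. For positive $\alpha,\beta,\tau$, define on the set $\|h\|_\infty<\tau$

$$P(w)=\mathcal L(w)+\sum_{j=1}^m\phi(h_j(x))+\frac\beta2\|Dg\|^2,\qquad \phi(t)=-\frac{\alpha\tau^2}{2}\log\Big(1-\frac{t^2}{\tau^2}\Big). \tag{3.1}$$

This function is twice continuously differentiable and is a sum of local terms. It differs from the EDPF of [2, 24] in two ways. The weight on $g_i$ vanishes in a neighborhood of the bounds, and each constraint has its own barrier. Barrier terms in exact augmented Lagrangians appear earlier in [9].

With $u=Dg$ and $y_j=\phi'(h_j)$, we have

$$\nabla_xP=g+A^Ty+\beta\big(HD+D'\mathrm{diag}(g)\big)u,\qquad \nabla_\lambda P=h+\beta ADu. \tag{3.2}$$

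Differentiating $\phi$ gives, with constants depending on $\alpha$ and $\tau$,

$$|\phi'(t)|\ge\alpha|t|,\qquad \frac{c}{\tau-|t|}\le1+|\phi'(t)|\le\frac{C}{\tau-|t|},\qquad 0<\phi''(t)\le\frac{C}{(\tau-|t|)^2}. \tag{3.3}$$

At a regular point, the local matrix $G=AD^2A^T$ satisfies $G\succeq\sigma^2I$. Taking $\xi=DA^TG^{-1}Ad$, we can split any vector $d$ as

$$d=d_Z+D\xi,\qquad Ad_Z=0,\qquad\|\xi\|\le\|Ad\|/\sigma. \tag{3.4}$$

We now choose the parameters. Let $\Gamma$ be the constant of Lemma 2.1 for these matrices $G$. Let $a\ge1$ bound $\|A\|_\infty$, $\|A^T\|_\infty$, and $\|\nabla f\|_\infty$. Set

$$\Lambda=\Gamma(a^2+2)+2,\qquad\Omega=[0,1]^n\times[-\Lambda,\Lambda]^m.$$

Let $b\ge1$ bound $\|H\|$ and $\|HD+D'\mathrm{diag}(g)\|_\infty$ on $\Omega$, and set

$$\beta=\frac1{2b(1+2\Gamma a^2)},\qquad\alpha=\frac{\max\{2\Gamma,4/\sigma^2\}}{\beta},\qquad\tau=\min\{\beta,\tau_0/2\}. \tag{3.5}$$

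None of these numbers depends on $N$, and none changes when a constant vector is subtracted from $h$. Unless stated otherwise, $P$ uses the parameters (3.5). The next two properties hold for any fixed positive parameters, with constants that depend on them.

As in [24], we use a Hessian approximation without third derivatives. It is the symmetric local matrix $Q(w)$ defined, for $z=(d,\ell)$, by

$$z^TQz=d^THd+2\ell^TAd+\alpha\|Ad\|^2+\beta\|D(Hd+A^T\ell)\|^2. \tag{3.6}$$

**Property 1.** *Let $w,\bar w\in\Omega$ and $t=\mathcal E(\bar w)+\|w-\bar w\|_\infty$. If $t\le c$, then $\|h(x)\|_\infty\le\tau/2$ and*

$$\|\nabla P(w)-\nabla\mathcal L(\bar w)\|_\infty\le Ct,\qquad\|\nabla^2P(w)-Q(\bar w)\|\le Ct.$$

*Proof:* By A1, the residual $\mathcal E$ and the entries of $\nabla\mathcal L$ and $Q$ are Lipschitz on $\Omega$ in the maximum norm. Thus $\mathcal E(w)\le Ct$. By (2.1), the vectors $h$, $y$, $u$, and $D'g$ have entries of size at most $Ct$. The gradient estimate follows from (3.2).

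The difference $\nabla^2P(w)-Q(w)$ consists of

$$A^T\mathrm{diag}(\phi''(h_j)-\alpha)A+\sum_jy_j\nabla^2h_j+\beta\sum_iu_i\nabla^2u_i$$

and of terms containing a factor $D'\mathrm{diag}(g)$. It is therefore local, with entries of size at most $Ct$. □

Next we define the elementary step on a box $\mathcal D=\prod_v\mathcal D_v\subseteq\Omega$. For a primal coordinate $v$, let $s_v$ be one plus the largest $|y_j|$ among adjacent constraints, or one if there are none. For a multiplier coordinate, let $s_v=1$. Set

$$\Delta_v=\mathrm{Proj}_{\mathcal D_v}\Big(w_v-\frac{\partial_vP(w)}{Ks_v^2}\Big)-w_v. \tag{3.7}$$

This number depends only on coordinates within distance four of $v$, and computing it takes $O(1)$ operations.

**Property 2.** *There is a constant $K\ge1$ with the following property. If $w\in\mathcal D$ and $\|h\|_\infty<\tau$, then adding $\Delta_v$ to $w_v$ preserves both conditions and lowers $P$ by at least $Ks_v^2\Delta_v^2/2$.*

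*Proof:* By (3.2), $|\partial_vP|\le Cs_v$, so $|\Delta_v|\le C/(Ks_v)$. By (3.3), each $h_j$ that depends on $w_v$ is at distance at least $c/s_v$ from $\pm\tau$. For large $K$, it keeps at least half of that distance along the step.

Hence $|\partial_v^2P|\le Cs_v^2$ along the step, with $C$ independent of $K$. Take $K\ge C$. The projection gives $\Delta_v\partial_vP(w)\le-Ks_v^2\Delta_v^2$, and Taylor's theorem completes the proof. □

We call $v$ *$\epsilon$-settled* if $Ks_v|\Delta_v|\le\epsilon$. A step at an unsettled coordinate lowers $P$ by at least $\epsilon^2/(2K)$.

At a settled coordinate, a derivative larger than $\epsilon s_v$ in absolute value means that the step was cut short by a bound. Thus

$$\begin{aligned}\partial_vP>\epsilon s_v&\ \Longrightarrow\ w_v\le\min\mathcal D_v+\epsilon,\\ \partial_vP<-\epsilon s_v&\ \Longrightarrow\ w_v\ge\max\mathcal D_v-\epsilon,\end{aligned} \tag{3.8}$$

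and consequently

$$|w_v-\mathrm{Proj}_{\mathcal D_v}(w_v-\partial_vP)|\le\epsilon s_v. \tag{3.9}$$

## 4. Properties of the Penalty Function.

We first prove exactness in the maximum norm. If no single coordinate can make progress, then every component of the KKT residual is small.

**Theorem 4.1.** *Let $w\in\Omega$, with $x$ regular and $\|h\|_\infty<\tau$. Suppose that every coordinate is $\epsilon$-settled in $\Omega$, where $0\le\epsilon\le c$. Then*

$$\|\lambda\|_\infty\le\Lambda-2,\qquad\mathcal E(w)\le C\epsilon.$$

*Proof:* Take $c\le\min\{\beta,\delta/2\}$. We begin with the multipliers. By (3.8), $\lambda_j\partial_{\lambda_j}P\le\epsilon|\lambda_j|$ for each $j$. Since

$$\nabla_\lambda P=h+\beta AD^2\nabla f+\beta G\lambda$$

and $\epsilon,\tau\le\beta$, we obtain $\lambda_j(G\lambda)_j\le(a^2+2)|\lambda_j|$. Lemma 2.1 gives $\|\lambda\|_\infty\le\Lambda-2$. The multipliers are thus away from their bounds, and (3.8) gives $\|\nabla_\lambda P\|_\infty\le\epsilon$. By (3.2) and (3.3),

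$$\|ADu\|_\infty\le\frac\epsilon\beta+\frac{\|y\|_\infty}{\alpha\beta}. \tag{4.1}$$

Put $\bar s=1+\|y\|_\infty$. Where $\chi(x_i)\ne0$, the variable $x_i$ is more than $\epsilon$ from its bounds. Therefore $\|D\nabla_xP\|_\infty\le\epsilon\bar s$, and (3.2) yields

$$\|u+DA^Ty\|_\infty\le\rho:=\epsilon\bar s+\beta b\|u\|_\infty. \tag{4.2}$$

Now write $Gy=AD(u+DA^Ty)-ADu$. Lemma 2.1, (4.1), (4.2), and $\alpha\beta\ge2\Gamma$ imply

$$\|y\|_\infty\le2\Gamma(a\rho+\epsilon/\beta).$$

Returning to (4.2) and using the choice of $\beta$, we find

$$\|u\|_\infty\le\rho+a\|y\|_\infty\le(1+2\Gamma a^2)\rho+\frac{2\Gamma a\epsilon}{\beta}\le\frac12\|u\|_\infty+C\epsilon\bar s.$$

Both $\|u\|_\infty$ and $\|y\|_\infty$ are therefore at most $C\epsilon(1+\|y\|_\infty)$. For small $c$, both are at most $C\epsilon$.

It follows that $\|h\|_\infty\le C\epsilon$ and $\|\nabla_xP-g\|_\infty\le C\epsilon$. Inequality (3.9) now gives $\mathcal E(w)\le C\epsilon$. □

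We next compare the curvature of the NLP with that of the penalty.

**Theorem 4.2.** *Let $w\in\Omega$, with $x$ regular.*

*(i) Use the parameters (3.5), let $0<\epsilon\le\delta/2$, and put $\gamma=\epsilon/(4+16b^2/\sigma^2)$. If (2.2) fails, then the principal submatrix of $Q$ indexed by $\mathcal F_\epsilon(x)$ and the multipliers has an eigenvalue at most $-2\gamma$.*

*(ii) Suppose that $\mathcal E(w)\le\delta/2$ and that (2.3) holds at $w$. Use any parameters with $\max\{\mu,\|H\|\}\le1/\beta$ and $\alpha\beta\sigma^2\ge4$. Then every $z=(d,\ell)$ with $d_{\mathcal B}=0$ satisfies*

$$z^TQz\ge\frac\mu6\|z\|_*^2,\qquad\text{where }\ \|z\|_*^2=\|d\|^2+\beta^2\sigma^2\|\ell\|^2.$$

*If also $\beta=1/L$, $\alpha=4L/\sigma^2$, and $\|A\|\le\bar\sigma$, then $z^TQz\le8L\kappa_A^2\|z\|_*^2$.*

*Proof:* (i) Minimize $d^THd$ over unit vectors supported on $\mathcal F_\epsilon(x)$ with $Ad=0$. The minimum is $-\theta$, where $\epsilon<\theta\le b$. At a minimizer $d$, there is $\ell$ such that $Hd+A^T\ell=-\theta d$ on $\mathcal F_\epsilon(x)$.

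This set contains every $i$ with $\chi(x_i)\ne0$. Hence $z=(d,\ell)$ satisfies

$$z^TQz\le-\theta+\beta\theta^2\le-\epsilon/2.$$

Also $\sigma\|\ell\|\le\|DA^T\ell\|\le2b$. Thus $\|z\|^2\le1+4b^2/\sigma^2$, which proves (i).

(ii) Split $d$ as in (3.4), and let $\zeta=D(Hd+A^T\ell)$. By (2.1), $D$ vanishes on $\mathcal B$, so $d_Z$ does too. Expanding gives

$$d^THd+2\ell^TAd=d_Z^THd_Z+2\xi^T\zeta-(D\xi)^TH(D\xi).$$

We have $2|\xi^T\zeta|\le(2/\beta)\|\xi\|^2+(\beta/2)\|\zeta\|^2$ and $\alpha\|Ad\|^2\ge(4/\beta)\|\xi\|^2$. Therefore

$$z^TQz\ge\mu\|d_Z\|^2+\frac1\beta\|\xi\|^2+\frac\beta2\|\zeta\|^2\ge\frac\mu2\|d\|^2+\frac\beta2\|\zeta\|^2.$$

Moreover, $\beta\sigma\|\ell\|\le\beta\|DA^T\ell\|\le\beta\|\zeta\|+\|d\|$. Thus $\|z\|_*^2\le3\|d\|^2+2\beta^2\|\zeta\|^2$, and the lower bound follows.

For the upper bound, put $t=\beta\sigma\|\ell\|$, so that $\|A^T\ell\|\le L\kappa_At$. Then (3.6) gives

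$$z^TQz\le L\big(3\|d\|^2+2\kappa_At\|d\|+4\kappa_A^2\|d\|^2+2\kappa_A^2t^2\big)\le8L\kappa_A^2\|z\|_*^2.\qquad\square$$

Under A3, let $\hat P$ denote (3.1) with $\beta=1/L$, $\alpha=4L/\sigma^2$, and the same $\tau$. The next theorem produces an exact solution inside a box of fixed width on which both penalties are convex.

**Theorem 4.3.** *Assume A1–A3. There are constants $r,\epsilon_0>0$ with the following property. Let $\bar w$ be an $\epsilon_0$-second-order point with $\|\bar\lambda\|_\infty\le\Lambda-2$, and define $\mathcal B$ at $\bar w$. Let $\mathcal D$ consist of the points $w\in\Omega$ with $\|w-\bar w\|_\infty\le r$ and*

$$x_i=0\ \text{ if } g_i(\bar w)\ge\delta,\qquad x_i=1\ \text{ if } g_i(\bar w)\le-\delta.$$

*Then the following hold.*

*(i) In the variables $(x,\sigma\lambda/L)$, the function $\hat P$ is strongly convex on $\mathcal D$, with condition number at most $100\kappa_H\kappa_A^2$.*

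*(ii) Its minimizer $w^*$ on $\mathcal D$ is a KKT point of (1.1), and $x^*$ is a strict local minimizer.*

*(iii) Every $w\in\mathcal D$ satisfies $\|w-w^*\|_\infty\le C\|w-\mathrm{Proj}_{\mathcal D}(w-\nabla\hat P(w))\|_\infty$.*

*Proof:* We choose $r\le1$ small, and then $\epsilon_0\le\min\{r,\eta,\tau_0,\delta/2\}$ smaller. For $i\in\mathcal B$, the variable $\bar x_i$ is within $\epsilon_0$ of the prescribed bound, so $\mathcal D$ is nonempty.

By Property 1 and Theorem 4.2(ii), for small $r$ we have

$$\frac\mu{12}\|z\|_*^2\le z^T\nabla^2\hat P(w)z\le\Big(8L\kappa_A^2+\frac\mu{12}\Big)\|z\|_*^2$$

for $w\in\mathcal D$ and $z_{\mathcal B}=0$. This proves (i). The same argument, with $\mu$ replaced by $\min\{\mu,1/\beta\}$, shows that $P$ is strongly convex on $\mathcal D$ with a constant modulus.

Let $F$ be either penalty, and let $w^F$ be its minimizer on $\mathcal D$. For $w\in\mathcal D$, put

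$$w^+=\mathrm{Proj}_{\mathcal D}(w-\nabla F(w)),\qquad\rho=\|w-w^+\|_\infty,\qquad z=w^+-w^F.$$

Because $\mathcal D$ is a box, each coordinate satisfies

$$z_v\big(\partial_vF(w)+w_v^+-w_v\big)\le0,\qquad z_v\,\partial_vF(w^F)\ge0.$$

The gradient of $F$ is Lipschitz on $\mathcal D$ in the maximum norm. Hence

$$z_v\big(\partial_vF(w^+)-\partial_vF(w^F)\big)\le C\rho|z_v|.$$

Apply Lemma 2.1 to the Hessian averaged over the segment from $w^F$ to $w^+$, with the indices in $\mathcal B$ removed. We obtain $\|z\|_\infty\le C\rho$, and so

$$\|w-w^F\|_\infty\le C\rho. \tag{4.3}$$

Now take $F=P$ and $w=\mathrm{Proj}_{\mathcal D}\bar w$. By Property 1, $\nabla P(w)$ differs from $\nabla\mathcal L(\bar w)$ by at most $C\epsilon_0$ in each entry. The coordinates in $\mathcal B$ contribute nothing to $\rho$. For the others, $w_v=\bar w_v$, and projecting onto a smaller interval that contains $w_v$ only shortens the step. Thus $\rho\le C\epsilon_0$, and (4.3) gives

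$$\|w^P-\bar w\|_\infty\le C\epsilon_0<r.$$

The bounds of width $r$ are therefore inactive at $w^P$. For $i\in\mathcal B$, Property 1 shows that $\partial_iP(w^P)$ has the sign of $g_i(\bar w)$. So $w^P$ is stationary for $P$ on all of $\Omega$. It is a KKT point by Theorem 4.1 with $\epsilon=0$.

At a KKT point, both penalties have gradient $\nabla\mathcal L$. By convexity, $w^P$ also minimizes $\hat P$ on $\mathcal D$, so $w^*=w^P$. Statement (iii) is now (4.3).

Finally, let $A(x^*)d=0$ and $d_{\mathcal B}=0$. The splitting (3.4) at $\bar x$ has $\|\xi\|\le C\epsilon_0\|d\|$. Hence (2.3) gives

$$d^TH(w^*)d\ge(\mu-C\epsilon_0)\|d\|^2\ge\frac\mu2\|d\|^2.$$

These vectors $d$ include the critical cone, because $g_i(w^*)\ne0$ on $\mathcal B$. The second-order sufficient condition holds, which proves (ii). □

## 5. Local Relaxation.

The basic routine keeps a queue, without duplicates, that contains every unsettled coordinate.

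**Relaxation Algorithm, RELAX($\epsilon$)**

1. If the queue is empty, stop. Otherwise remove a coordinate $v$.
2. Compute $\Delta_v$ from (3.7). If $v$ is $\epsilon$-settled, return to 1.
3. Add $\Delta_v$ to $w_v$. Queue every coordinate within distance four of $v$, including $v$, and return to 1.

By Property 2, the cost of one call is at most

$$C\big(1+\text{initial queue length}+\epsilon^{-2}\cdot\text{decrease in }P\big). \tag{5.1}$$

The routine terminates because $P\ge-CN$ on its domain in $\Omega$.

We treat single problems and sequences together. A *revision of size $k\ge1$* names $k$ vertices. It may insert or delete them, replace their elements, reset their primal values, and change edges between them. New multipliers start at zero. The revision is *admissible* if the new problem satisfies A1 and A2 with the same constants and the current point satisfies

$$x\in[0,1]^n,\qquad\|h(x)\|_\infty\le\tau_0/2. \tag{5.2}$$

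**Theorem 5.1.** *Assume A1 and A2, let $0<\epsilon\le1$, and let the starting point satisfy (5.2). Then an $\epsilon$-KKT point can be computed in $CN\epsilon^{-2}$ operations.*

*Suppose that admissible revisions of sizes $k_1,\dots,k_T$ then arrive one at a time. An $\epsilon$-KKT point can be produced after each of them, with a total of at most*

$$C\epsilon^{-2}(N+k_1+\dots+k_T)$$

*operations, where $N$ is the initial size.*

*Proof:* Regard the first problem as a revision of size $k_0=N$ of the empty problem. Choose $\epsilon'=c\epsilon$ so that Theorem 4.1 gives a residual of at most $\min\{\epsilon,\tau/4\}$.

After a revision of size $k$, define $\bar h_j=h_j(x)$ for the $O(k)$ constraints at or adjacent to named vertices, and $\bar h_j=0$ for the others. Let $J=\lceil2\tau_0/\tau\rceil$. For $i=0,\dots,J$, use the shifted constraints

$$h(x)-(1-i/J)\bar h=0.$$

At each stage, queue the $O(k)$ coordinates whose steps are affected by the change, and call RELAX($\epsilon'$) on $\Omega$.

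We check by induction that the shifted violation is at most $\tau/2$ before each call and at most $\tau/4$ after it. For $i=0$, the affected constraints have zero violation, and the others have violation at most $\tau/4$. At the end of a call, the shifted violation is below $\tau$. The unshifted violation is then at most $\tau+\tau_0/2\le\tau_0$, so the point is regular. Theorem 4.1 bounds the shifted residual by $\min\{\epsilon,\tau/4\}$. The next shift adds at most $\tau_0/(2J)\le\tau/4$ to the violation. This completes the induction, and the last call returns an $\epsilon$-KKT point of the revised problem.

A revision or shift changes $O(k)$ local terms of $P$. Each is bounded in absolute value by $C$ before and after the change, because the violation is then at most $\tau/2$. The total of all increases of $P$ is therefore at most $C\sum_{t\ge0}k_t$.

The penalty starts at zero for the empty problem and ends above $-C\sum_{t\ge0}k_t$. Hence the decreases during all calls also sum to at most $C\sum_{t\ge0}k_t$. Summing (5.1) proves the theorem. □

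In model predictive control, a sample removes the first stage, inserts the measured state, and appends a simulated stage. This revision has bounded size. If A1 and A2 hold for all the problems, it is admissible whenever the measurement changes the first constraint by at most $\tau_0/4$. After the initial solve, the amortized work per sample is then independent of the horizon. No second-order condition is involved, so active sets may change and solution branches may disappear.

We now add steps of negative curvature.

**Theorem 5.2.** *Assume A1 and A2, let $0<\epsilon\le1$, and let the starting point satisfy (5.2). Then an $\epsilon$-second-order point with $\|\lambda\|_\infty\le\Lambda-2$ can be computed in $CN\epsilon^{-4p-4}$ operations.*

*Proof:* We may assume $\epsilon\le\delta/2$. Take $\gamma$ from Theorem 4.2(i) and $R=R(\gamma)$ from Lemma 2.2. Let $t=c\epsilon\le\epsilon$, with $c$ small. Use Theorem 5.1 to reach $\mathcal E(w)\le t$, and keep the same relaxation tolerance afterward.

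Place all vertices in a second queue, and repeat the following until it is empty.

1. Remove a vertex $v$. Form the principal submatrix $Q_v$ of $Q(w)$ on those multipliers and variables in $\mathcal F_\epsilon(x)$ that lie within distance $R$ of $v$.
2. Attempt a Cholesky factorization of $Q_v+\gamma I$. If the matrix is positive definite, go to the next vertex. Otherwise the first nonpositive pivot yields a unit vector $z$, supported on these coordinates, with $z^TQz\le-\gamma$.
3. Choose the sign of $z$ so that $\nabla P^Tz\le0$, and replace $w$ by $w+tz$. Queue the affected coordinates and call RELAX. Add to the second queue every vertex within distance $R+4$ of a coordinate that has changed.

Before each test, Theorem 4.1 gives $\mathcal E(w)\le t$ and $\|\lambda\|_\infty\le\Lambda-2$. The step $tz$ therefore stays in $\Omega$. For small $c$, Property 1 shows that the step stays in the domain of $P$ and that $\|\nabla^2P-Q(w)\|\le\gamma/2$ along it. The step thus lowers $P$ by at least $\gamma t^2/4\ge c\epsilon^3$.

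At the start of this procedure $P\le CN$, and always $P\ge-CN$. There are consequently at most $CN\epsilon^{-3}$ coordinate and curvature steps in total. Each step queues $O(R^p)$ vertices, and each test costs $O(R^{3p})$ operations. The total cost is at most

$$CN\epsilon^{-3}R^{4p}\le CN\epsilon^{-4p-4}.$$

The matrix $Q_v$ depends only on coordinates within distance $R+4$ of $v$. At termination, therefore, every $Q_v+\gamma I$ is positive definite. Lemma 2.2 and Theorem 4.2(i) now imply (2.2). □

Even without A3, this yields an exact local minimizer in the sense of backward error.

**Corollary 5.3.** *Under the hypotheses of Theorem 5.2, $CN\epsilon^{-4p-4}$ operations suffice to compute vectors $e^f,e^h$ of maximum norm at most $C\epsilon$ and a strict local minimizer of*

$$\min_x\ f(x)-(e^f)^Tx\qquad\text{s.t.}\qquad h(x)=e^h,\quad x\in[0,1]^n.$$

*Proof:* Apply Theorem 5.2 to $f-\epsilon\|x\|^2$ with tolerance $t=c\epsilon$. Let $(x,\lambda)$ be the result, and let $\tilde g=g-2\epsilon x$. Obtain $x'$ by moving each variable outside $\mathcal F_t(x)$ to its nearest bound, so that $\|x'-x\|_\infty\le t$.

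Set $\nu_i=0$ on $\mathcal F_t(x)$. Set $\nu_i=\max\{\tilde g_i,\epsilon\}$ if $x_i'=0$, and $\nu_i=\min\{\tilde g_i,-\epsilon\}$ if $x_i'=1$. The residual bound gives $\|\nu-\tilde g\|_\infty\le\epsilon+t$. Hence $e^f=g(x',\lambda)-\nu$ and $e^h=h(x')$ have the stated size. The pair $(x',\lambda)$ is a strictly complementary KKT point of the perturbed problem.

Let $d$ be supported on $\mathcal F_t(x)$, with $A(x')d=0$. The splitting (3.4) at $x$ has $\|\xi\|\le Ct\|d\|$. Condition (2.2) for the modified objective then gives

$$d^TH(x',\lambda)d\ge(2\epsilon-Ct)\|d\|^2\ge\epsilon\|d\|^2.$$

Thus $x'$ is a strict local minimizer. □

Under A3, the dependence on the accuracy becomes logarithmic.

**Theorem 5.4.** *Assume A1–A3, let $0<\epsilon\le1$, and let the starting point satisfy (5.2). One can compute $w$ with $\|w-w^*\|_\infty\le\epsilon$, where $w^*$ is a KKT point of (1.1) and $x^*$ is a strict local minimizer, in at most*

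$$CN+C_0N\sqrt{\kappa_H}\,\kappa_A\log(1/\epsilon)$$

*operations. The constant $C_0$ depends only on $c_g$ and $p$.*

*Proof:* Theorem 5.2 with the fixed tolerance $\epsilon_0$ supplies the point $\bar w$ of Theorem 4.3 in $CN$ operations. Form the box $\mathcal D$ and project $\bar w$ onto it. The gap $\hat P-\hat P(w^*)$ is then at most $CN$.

We use the following result [14, Section 3.3]. For a convex function with $L'$-Lipschitz gradient on a closed convex set, $k$ steps of the accelerated gradient method give a gap of at most $2L'\|w^0-w^*\|^2/k^2$. Each step uses one projection and one gradient, evaluated inside the set.

Apply this method to $\hat P$ in the variables $(x,\sigma\lambda/L)$. By Theorem 4.3(i), a run of $\lceil\sqrt{800\kappa_H}\,\kappa_A\rceil$ steps halves the gap. After $\lceil\log_2(C/\epsilon^2)\rceil$ runs, the gap is at most $N\epsilon^2$. By (3.2), each step costs at most $N$ times a number depending only on $c_g$ and $p$.

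This controls the average error. To control every coordinate, queue all vertices and call RELAX($c\epsilon$) for $\hat P$ on $\mathcal D$. Only $N\epsilon^2$ decrease remains, so (5.1) bounds the cost by $CN$. On $\mathcal D$ we have $s_v\le C$. For small $c$, (3.9) and Theorem 4.3(iii) therefore give $\|w-w^*\|_\infty\le\epsilon$. □

## 6. Summary of Algorithm and Limits of Scalability.

### 6.1. The Complete Algorithm.

The method of Theorem 5.4 has four phases.

A) Relax $P$ while removing the initial infeasibility in a bounded number of shifts.

B) Alternate relaxation with local steps of negative curvature until a fixed tolerance is met.

C) Apply accelerated gradient projection to $\hat P$ on a box of fixed width.

D) Relax $\hat P$ to remove the remaining isolated errors.

Phases A, B, and D cost $O(N)$ operations regardless of $\epsilon$. Every relaxation or curvature step lowers the current penalty. No third derivatives are evaluated, and the only matrices factorized have size independent of $N$.

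### 6.2. Methods with Full Iterations.

The following example is a chain construction of the kind used in [4]. Let $\psi$ be smooth and nondecreasing, equal to zero on $(-\infty,1/3]$ and to one on $[2/3,\infty)$. Take $m=0$ and

$$f(x)=\sum_{i=1}^n\Big(\frac12x_i^2-\psi(x_{i-1})x_i\Big), \tag{6.1}$$

where $x_0$ is a parameter. For $x_0=0$, the origin is a strict local minimizer. We use it as a warm start for $x_0=1$.

Call variable $i$ *idle* at $\bar x$ if, near $\bar x$, the objective is the sum of $\frac12(x_i-\bar x_i)^2$ and a function of the other variables. Consider methods that never move a variable that has been idle at every point evaluated so far.

Gradient projection and sequential quadratic programming have this property, because their subproblems separate in such a variable. So do trust-region Newton methods, including that of [24], when the preconditioner respects the separation. We make no claim about methods that perturb idle variables, such as interior-point methods.

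**Theorem 6.1.** *Problem (6.1) with $x_0=1$ satisfies A1–A3 with constants independent of $n$. Starting from the origin, a method with the above property must evaluate at least $n$ points before reaching a $1/4$-KKT point. If it computes a full function value or gradient at each point, it uses $\Omega(N^2)$ operations.*

*Proof:* Assumption A1 holds on the path graph, and A2 is vacuous. With $x_{n+1}=0$, we have

$$x_i-g_i=\psi(x_{i-1})+\psi'(x_i)x_{i+1}.$$

If $x_{i-1}\ge2/3$, this is at least one, and the $i$th residual is $1-x_i$. By induction, every $1/4$-KKT point has $x_i\ge3/4$ for all $i$. At such points $H=I$, which proves A3.

If a point has $x_i=0$ for all $i>k$, then every variable $i\ge k+2$ is idle there. By induction, the $k$th point after the origin has $x_i=0$ for $i>k$. Reaching $x_n\ge3/4$ requires $k\ge n$. □

In this example, one revised element forces all variables to move. The amortization in Theorem 5.1 therefore cannot be replaced by a constant bound for each revision.

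### 6.3. Conditioning.

Zavala and Anitescu [24] identified the spread of the Hessian spectrum as a drawback of EDPFs. Theorem 4.2(ii) bounds the scaled condition number at a solution by $48\kappa_H\kappa_A^2$. We show that a different local formula cannot improve this order.

Fix $0<\mu\le1$ and an integer $l\ge1$. Use variables $x_{k,i}$ with $1\le k\le J$ and $1\le i\le2l$, and a parameter $t$ near zero:

$$\begin{aligned}\min_x\quad&\frac\mu2\sum_{k,i}\Big(x_{k,i}-\frac12\Big)^2+\frac14\sum_{k<J}\sum_{i\le l}(x_{k,l+i}-x_{k+1,i})^2-t\,x_{1,1}\\ \text{s.t.}\quad&x_{k,i+1}=x_{k,i}\qquad(i<2l).\end{aligned} \tag{6.2}$$

Give $x_{k,i}$ and its constraint the position $kl+i$, and join vertices whose positions differ by at most one. The solution $x(t)$ has entries near $1/2$, so the bounds are inactive.

The Hessian has spectrum in $[\mu,2]$. The Jacobian has singular values $2\sin(j\pi/(4l))$ for $1\le j<2l$, which lie in $[1/l,2]$. At the solution we may therefore take $\kappa_H=2/\mu$ and $\kappa_A=2l$.

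A *local penalty of range $q$* for (6.2) is a $C^2$ function $\tilde P(z,t)$ with the following properties. The vector $z$ consists of $x$ and any auxiliary variables attached to vertices.

- The Hessian in $z$ couples only vertices within distance $q$.
- The vector $\partial_t\nabla_z\tilde P$ is supported within distance $q$ of $x_{1,1}$.
- There is a differentiable branch $z(t)$ of local minimizers with positive definite Hessian, whose $x$ part is $x(t)$.

**Theorem 6.2.** *For each $J$, take a local penalty of fixed range $q$ for (6.2), with $\|z'(0)\|$ bounded by a polynomial in $J$. Let $\kappa_J$ be the condition number of its Hessian at $(z(0),0)$. Then*

$$\liminf_{J\to\infty}\kappa_J\ge\frac{\kappa_H\kappa_A^2}{8q^2}.$$

*Proof:* Let $\xi_k$ be the common value of $x_{k,i}'(0)$. The optimality conditions give

$$\xi_{k-1}+\xi_{k+1}=(2+4\mu)\xi_k\quad(2\le k\le J),\qquad\xi_{J+1}=\xi_J,\qquad2l\mu\sum_{k=1}^J\xi_k=1.$$

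Thus $\xi_k$ is a positive multiple of $\cosh(\theta(J+\frac12-k))$, where $\cosh\theta=1+2\mu$ and $0<\theta\le2\sqrt\mu$. In particular,

$$\xi_J\ge\frac{\exp(-\theta J)}{2l\mu J}. \tag{6.3}$$

For the opposite estimate we use the polynomial argument of [6]. Let $B$ be the Hessian of the penalty. Then $Bz'(0)=e$, where $e=-\partial_t\nabla_z\tilde P$. The Chebyshev bound [13, Section 3.1] provides a polynomial $\pi$ of degree less than $j$ such that

$$\|z'(0)-\pi(B)e\|\le2\Big(\frac{\sqrt{\kappa_J}-1}{\sqrt{\kappa_J}+1}\Big)^j\|z'(0)\|\le2\exp(-2j/\sqrt{\kappa_J})\,\|z'(0)\|.$$

The vector $\pi(B)e$ is supported within distance $qj$ of $x_{1,1}$. For $j=\lceil(J-1)l/q\rceil-1$, it vanishes at $x_{J,1}$, so the right side bounds $\xi_J$.

Compare this bound with (6.3), take logarithms, and divide by $J$. We obtain $\limsup 2l/(q\sqrt{\kappa_J})\le2\sqrt\mu$. Hence

$$\liminf_{J\to\infty}\kappa_J\ge\frac{l^2}{q^2\mu}=\frac{\kappa_H\kappa_A^2}{8q^2}.\qquad\square$$

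## 7. Conclusions and Future Work.

We have shown that uniformly regular NLPs on graphs of polynomial growth can be solved to approximate second-order optimality in linear time from any nearly feasible point. With a uniform strict saddle property, the cost of approaching a strict local minimizer is logarithmic in the accuracy. Admissible local revisions cost a constant amount of amortized work at fixed first-order accuracy. These results rest on one feature of the penalty function: it turns the coupled KKT conditions into a sum of local terms that can be lowered wherever a residual appears.

The results have limits. The constants may be large, and we have not tested the method numerically. The assumptions suit growing horizons and domains, whereas mesh refinement typically drives $\sigma$ to zero. Assumption A2 can also fail for unstable systems with long arcs of saturated controls. The final rate is linear rather than superlinear. Natural next steps are to estimate the constants adaptively, to treat graphs of exponential growth such as scenario trees, and to determine whether random perturbation of the data can replace A3.

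## REFERENCES

[1] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In *Proceedings of FOCS*, 2006.

[2] D. P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press, 1982.

[3] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of finding first-order critical points in constrained nonlinear optimization. *Mathematical Programming*, 144:93–106, 2014.

[6] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

[7] M. Diehl, H. G. Bock, and J. P. Schlöder. A real-time iteration scheme for nonlinear optimization in optimal feedback control. *SIAM Journal on Control and Optimization*, 43:1714–1736, 2005.

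[8] G. Di Pillo and L. Grippo. A new class of augmented Lagrangians in nonlinear programming. *SIAM Journal on Control and Optimization*, 17:618–628, 1979.

[9] G. Di Pillo and S. Lucidi. An augmented Lagrangian function with improved exactness properties. *SIAM Journal on Optimization*, 12:376–406, 2001.

[10] R. Estrin, M. P. Friedlander, D. Orban, and M. A. Saunders. Implementing a smooth exact penalty function for general constrained nonlinear optimization. arXiv:1912.02093, 2019.

[11] R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. In *Proceedings of COLT*, 2015.

[12] F. Goyens, A. Eftekhari, and N. Boumal. Computing second-order points under equality constraints: Revisiting Fletcher's augmented Lagrangian. *Journal of Optimization Theory and Applications*, 201, 2024.

[13] A. Greenbaum. *Iterative Methods for Solving Linear Systems*. SIAM, 1997.

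[14] G. Lan. *First-order and Stochastic Optimization Methods for Machine Learning*. Springer, 2020.

[15] S. Na, M. Anitescu, and M. Kolar. A fast temporal decomposition procedure for long-horizon nonlinear dynamic programming. *Mathematics of Operations Research*, 49, 2024.

[16] C. V. Rao, S. J. Wright, and J. B. Rawlings. Application of interior-point methods to model predictive control. *Journal of Optimization Theory and Applications*, 99:723–757, 1998.

[17] U. Rüde. Fully adaptive multigrid methods. *SIAM Journal on Numerical Analysis*, 30:230–248, 1993.

[18] A. Salim, L. Condat, D. Kovalev, and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. In *Proceedings of AISTATS*, 2022.

[19] S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization*, 32:1156–1183, 2022.

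[20] R. V. Southwell. *Relaxation Methods in Engineering Science*. Oxford University Press, 1940.

[21] P. Srivastava and J. Cortés. Nesterov acceleration for equality-constrained convex optimization via continuously differentiable penalty functions. arXiv:2103.06494, 2021.

[22] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Mathematical Programming*, 106:25–57, 2006.

[23] V. M. Zavala and M. Anitescu. Real-time nonlinear optimization as a generalized equation. *SIAM Journal on Control and Optimization*, 48:5444–5467, 2010.

[24] V. M. Zavala and M. Anitescu. Scalable nonlinear programming via exact differentiable penalty functions and trust-region Newton methods. *SIAM Journal on Optimization*, 24:528–558, 2014.
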